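# The Exact Worst-Case Gap of the Price-Directed Bound for Replenishment of Subsets

Claude

*Autonomous unpublished manuscript*

Adelman (2003) used a linear program to bound from below the long-run cost of replenishing subsets of items, under constant demand, storage and vehicle limits, and no holding costs. We determine how weak this bound can be. Suppose direct shipment costs at most $\kappa$ times the bound. For arbitrary monotone subset costs, the optimal cost is then at most
$$\Gamma(\kappa)=\min_{u\ge0}\Big\{u+\frac{\kappa u}{e^u-1}\Big\}$$
times the bound, and for every $\kappa\ge1$ no smaller factor is valid. The factor equals $\kappa$ for $\kappa\le2$ and grows as $\ln\kappa+\ln\ln\kappa+1+o(1)$. It is achieved by a deterministic stationary policy in which the price of an item is exponential in its inventory. The original myopic rule, with constant prices, can lose a factor $\kappa$ for arbitrarily large $\kappa$. When costs are given by a table, no lower bound computable in polynomial time has a better factor unless P = NP. The guarantee covers traveling salesman costs, but the matching lower bounds use general subset costs.

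(*Joint Replenishment; Inventory Routing; Price-Directed Control; Integrality Gap; Hardness of Approximation*)

## 1. Introduction

We describe the system and show by example that constant prices can mislead a dispatcher. We then state the main theorem and relate it to earlier work.

### 1.1. System Description

The model is that of Adelman (2003). There is a set $\mathbf I$ of $n$ items. Item $i$ is drawn at a constant rate $\lambda_i>0$ from a tank of size $\overline S_i$, and its inventory may never be negative. At any moment the dispatcher may deliver, instantaneously, at most $\overline D$ units in total to a subset $I$, at cost $C_I>0$. Costs are nondecreasing under inclusion and otherwise arbitrary. Holding inventory is free.

The cost rate of a schedule is the upper limit of its cost over $[0,T]$ divided by $T$. We consider only schedules with finitely many dispatches in each bounded interval, since others have infinite cost. The infimum of the cost rate, denoted OPT, does not depend on the initial inventories. Adelman takes the limit along dispatch times. Our estimates hold for every $T$ up to an additive constant, so they apply under either convention.

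Two numbers bracket OPT. Put $S_i=\min\{\overline S_i,\overline D\}$ and $c_i=C_{\{i\}}$. Serving each item alone by *direct shipments* has cost rate
$$\mathrm{DS}=\sum_i c_i\lambda_i/S_i .$$
Adelman's main results, his Theorems 2 and 3, give a lower bound LB as the common value of a primal and a dual program, recalled in §3. Thus $\mathrm{LB}\le\mathrm{OPT}\le\mathrm{DS}$.

The dual program also supplies prices $V_i^*$. At each stockout, his myopic rule chooses a feasible dispatch that includes an empty item and maximizes the net value $\sum_{i\in I}V_i^*d_i-C_I$, where $d_i$ is the quantity delivered. The bound and the rule were close on his industrial data. He proved that they can coincide, but gave no general limit on the distance of either from OPT.

### 1.2. Motivating Example

**Example 1.** Take $n\ge8$ items with $\lambda_i=\overline S_i=1$, and let $\overline D=n$. Set $C_I=1/4$ for singletons and
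$$C_I=\max\{|I|/n,\ 3/4+|I|/n^2\}\qquad\text{for }|I|\ge2 .$$
These costs are strictly monotone, and $C_I=|I|/n$ when $|I|\ge n-1$.

The prices $V_i=1/n$ are dual feasible, and filling all tanks once per unit time costs 1. Hence $\mathrm{LB}=\mathrm{OPT}=1$. The dual constraints for sets of size $n-1$ force every optimal price to be at least $1/n$, so these prices are the only optimal ones.

Start with inventories $0,1/n,\dots,(n-1)/n$. The total free space is $(n+1)/2$, so a dispatch to two or more items has net value at most $1/(2n)-1/4$. Filling the empty tank alone has net value $1/n-1/4$, which is larger. After time $1/n$ the same state recurs with the items permuted. The myopic rule therefore ships directly forever, at cost rate $n/4$.

For $n=400$, the rule pays 100 times the optimum. The policy of this paper pays at most 7.46 times the optimum, from every initial state.

### 1.3. The Main Result

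Define $\varphi(u)=u/(e^u-1)$, with $\varphi(0)=1$, and
$$\Gamma(\kappa)=\min_{u\ge0}\{u+\kappa\varphi(u)\},\qquad\kappa\ge1. \tag{1}$$
An instance is *tabulated* if its data are rational and its costs are given by a list of sets with their costs. The list includes $\mathbf I$, and $C_I$ is the least cost of a listed set containing $I$. For such instances LB can be computed in polynomial time.

**Theorem 1.** *Fix $\kappa\ge1$, and consider instances with monotone costs and $\mathrm{DS}\le\kappa\,\mathrm{LB}$.*

*(a) Every such instance satisfies*
$$\mathrm{LB}\le\mathrm{OPT}\le\Gamma(\kappa)\,\mathrm{LB}.$$
*More precisely, a deterministic stationary policy spends at most $\Gamma(\kappa)\,\mathrm{LB}\cdot T+\sum_ic_i$ over $[0,T]$, for every $T$ and every initial state.*

*(b) The supremum of $\mathrm{OPT}/\mathrm{LB}$ over these instances is exactly $\Gamma(\kappa)$.*

*(c) Let $\kappa>1$ and $0<\varepsilon<\Gamma(\kappa)-1$. Given such an instance in tabulated form and a number $z$, it is NP-hard to distinguish $\mathrm{OPT}=\mathrm{LB}=z$ from $\mathrm{OPT}\ge(\Gamma(\kappa)-\varepsilon)z$.*

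Part (a) makes Adelman's bound two-sided, and part (b) shows that the factor is exact. By part (c), unless P = NP, no lower bound computable in polynomial time improves that factor, however it is derived.

The function $\Gamma$ is continuous and nondecreasing, with $1\le\Gamma(\kappa)\le\kappa$. Since $\varphi(u)\ge1-u/2$ and $\varphi'(0)=-1/2$, we have $\Gamma(\kappa)=\kappa$ exactly when $\kappa\le2$. As $\kappa\to\infty$, the first-order condition in (1) gives $\kappa ue^{-u}\to1$, whence
$$\Gamma(\kappa)=\ln\kappa+\ln\ln\kappa+1+o(1).$$

| $\kappa$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\Gamma(\kappa)$, rounded | 2 | 2.75 | 3.56 | 4.56 | 7.46 |

The ratio DS/LB never exceeds $n$ or $\overline D/\min_iS_i$ (§3), so part (a) also gives logarithmic guarantees in those parameters.

Two limitations should be noted. We do not claim parts (b) and (c) for traveling salesman costs. Also, Adelman's test instances have $\mathrm{DS}/\mathrm{LB}<2$, where part (a) promises no more than direct shipment does. Part (b) shows that this ratio alone cannot explain the much smaller gaps he observed.

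### 1.4. Literature Review

**1.4.1. Inventory Routing.** Dispatching by net value goes back to Bell et al. (1983). Song and Savelsbergh (2007) study related bounds for measuring delivery performance. Gallego and Simchi-Levi (1990) give conditions under which direct shipment is nearly optimal in a model with holding costs.

For recurring visits in discrete time without a vehicle limit, Bosman et al. (2017) obtain a 2-approximation on trees and an $O(\log n)$-approximation in general metrics. Bosman and Olver (2020) obtain doubly logarithmic factors for finite-horizon problems with routing or submodular costs. These guarantees use cost structure that Adelman's model does not assume.

**1.4.2. Approximate Dynamic Programming.** Adelman and Klabjan (2005) remove the gap by passing to infinite-dimensional linear programs. Adelman and Klabjan (2012) compute stronger bounds from piecewise-linear ridge functions. Theorem 1(c) limits what any such method can guarantee in polynomial time. We know of no earlier determination of the worst-case gap of LB.

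**1.4.3. Covering Problems.** If all ratios $S_i/\lambda_i$ are equal and the vehicle limit never binds, the problem is weighted set cover. Randomized rounding followed by repair (see Srinivasan 2001) then gives the factor $\min_u\{u+\kappa e^{-u}\}=1+\ln\kappa$. This is strictly less than $\Gamma(\kappa)$ for every $\kappa>1$, so parts (b) and (c) require a loss that comes from timing. Cicerone et al. (2019) apply randomized rounding to a periodic covering problem with a different, min-max objective.

Our policy derandomizes Poisson dispatching with an exponential potential, in the tradition of Raghavan (1988), Young (1995), and Alon et al. (2009). Our reduction adapts the partition systems of Feige (1998), in the form used for Poisson-type ratios by Dudycz et al. (2020) and Barman et al. (2021). Averaging gap lengths on a logarithmic scale has a precedent in de Bruijn and Erdős (1949). The new ingredients are Lemma 3, which compares arbitrary dispatch times with Poisson times, and a periodic construction that enforces its hypothesis against every schedule.

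## 2. Single-Item Analysis

The function $\varphi$ enters both sides of Theorem 1 through a single tank. The tank receives some visits for free and must buy direct shipments to cover the rest of its demand.

### 2.1. Poisson Visits

Let tank size and demand rate be 1. Suppose free fills arrive as a Poisson process of rate $u$, and a paid fill is made at each stockout. The mean time between fills is $(1-e^{-u})/u$, and a fill is paid with probability $e^{-u}$. Paid fills therefore occur at rate $\varphi(u)$.

The bias function of this process, extended by zero above inventory level 1, is
$$h_u(z)=\frac{(e^{u(1-z)}-1)^+}{e^u-1}\quad(u>0),\qquad h_0(z)=(1-z)^+ .$$
It is convex and nonincreasing, with $h_u(0)=1$. We use it only through two inequalities.

**Lemma 1.** *For $u\ge0$,*
$$-h_u'(z)\le u\,h_u(z)+\varphi(u)\qquad(z>0,\ z\ne1), \tag{2}$$
$$h_u(z)-h_u(z+\eta)\ge\eta\,h_u(z)\qquad(z\ge0,\ 0\le\eta\le1). \tag{3}$$

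*Proof.* Differentiation gives equality in (2) for $z<1$. For $z>1$ the left side vanishes. Convexity and $h_u(z+1)=0$ give $h_u(z+\eta)\le(1-\eta)h_u(z)$, which is (3). □

Inequality (3) is what allows partial deliveries: a fraction $\eta$ of a tank is worth at least a fraction $\eta$ of a fill.

### 2.2. Arbitrary Visits

Fix an integer $q\ge\max\{3,\kappa\}$, and put
$$Q=q^q,\qquad W=\sum_{p=q}^Q\frac1p,\qquad\text{so that}\quad(q-1)\ln q\le W\le q\ln q. \tag{4}$$
We consider tanks of integer size $p\in[q,Q]$ with unit demand rate. For $r\in(0,\infty]$, define
$$\sigma_p(r)=\sum_{j=1}^{q-1}\frac1j\,\mathbf 1\{jp<r\le j(p+1)\}+\frac1p\,\mathbf 1\{r>qp\}.$$
The next lemma uses this function to count direct shipments from the waiting time until the next visit.

**Lemma 2.** *Suppose a tank of size $p$ is supplied only by direct shipments and at a locally finite set of visit times, and its inventory is never negative. Let $G(t)$ be the time from $t$ to the first visit strictly after $t$. The number of direct shipments in $[0,T]$ is at least*
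$$\int_0^T\sigma_p(G(t))\,dt-q .$$

*Proof.* Cut $[0,T]$ at the visit times. The tank holds at most $p$, and a direct shipment adds at most $p$. Hence a piece of length $L>0$ has at least $\lceil L/p\rceil-1$ direct shipments in its interior.

On a piece that ends at a visit, the integral equals
$$\int_0^L\sigma_p(r)\,dr\le\#\{1\le j<q:jp<L\}+(L/p-q)^+\le\lceil L/p\rceil-1 .$$
Only the last piece can fail to end at a visit. There the integral is at most $q-1+L/p$, which exceeds $\lceil L/p\rceil-1$ by at most $q$. □

Now suppose dispatches occur at arbitrary times, and each reaches a tank of size $p$ independently with probability $1/p$. Regular spacing may suit one tank size well. The next lemma shows that this advantage disappears when sizes are averaged on a logarithmic scale. In (5), the first term will pay for the dispatches and the second for direct shipments.

**Lemma 3.** *Let $0<r_1\le r_2\le\cdots\le Q$ be a finite, possibly empty, sequence, and let $N(r)=\#\{m:r_m\le r\}$. For $q\le p\le Q$, let $G_p$ be a random variable in $(0,\infty]$ with*
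$$\Pr(G_p>r)=(1-1/p)^{N(r)}\qquad(0\le r\le Q).$$
*Then*
$$\frac1W\int_{q^2}^Q\frac{N(r)}{r^2}\,dr+\frac\kappa W\sum_{p=q}^Q\mathbb E\,\sigma_p(G_p)\ \ge\ \Gamma(\kappa)-\frac{8\kappa}q . \tag{5}$$

*Proof.* Put $\theta=(q+1)/(q-1)$ and $u(r)=\theta N(r)/r$. All integrals in $r$ below are over $(q^2,Q]$.

For $r$ in this range and $1\le j\le q$, exactly one integer $p$ satisfies $jp<r\le j(p+1)$, and it lies in $[q,Q]$. For this $p$,
$$1-\frac1p\ge e^{-1/(p-1)}\ge e^{-\theta/(p+1)}\ge e^{-\theta j/r}. \tag{6}$$
Write $\sum_p\mathbb E\sigma_p(G_p)=X_1+X_2$, where $X_1$ comes from the sum over $j$ in $\sigma_p$ and $X_2$ from its last term.

*Bounding $X_1$.* The index $m$ contributes mass $p^{-1}(1-1/p)^{m-1}$ to the law of $G_p$ at $r_m$, with masses added when points coincide. Let $\psi(u)=\sum_{j=1}^{q-1}e^{-ju}$. Using (6) and $jp<r_m$, we get
$$X_1\ge\sum_{m:\,r_m>q^2}\frac1{r_m}\,\psi\!\left(\frac{\theta(m-1)}{r_m}\right).$$
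Let $\Psi(u)=\int_0^u\psi$, so that $0\le\Psi\le1+\ln q$. Between the points $r_m$, the function $\Psi(u(r))$ has derivative $-u(r)\psi(u(r))/r$. Since $\psi$ decreases, the jump due to index $m$ is
$$\Psi\!\left(\frac{\theta m}{r_m}\right)-\Psi\!\left(\frac{\theta(m-1)}{r_m}\right)\le\frac\theta{r_m}\,\psi\!\left(\frac{\theta(m-1)}{r_m}\right).$$
The net change of $\Psi(u(r))$ over $(q^2,Q]$ is at least $-(1+\ln q)$. Therefore
$$\theta X_1\ge\int u(r)\psi(u(r))\,\frac{dr}r-(1+\ln q). \tag{7}$$

*Bounding $X_2$.* Let $r\in(q^2,Q]$ satisfy $qp<r\le q(p+1)$. By (6) with $j=q$,
$$\Pr(G_p>qp)\ge\Pr(G_p>r)\ge e^{-qu(r)}.$$
The interval $(qp,q(p+1)]$ has measure at most $1/p$ under $dr/r$. Summing over $p$ gives
$$X_2\ge\int e^{-qu(r)}\,\frac{dr}r . \tag{8}$$

*Combining the bounds.* For $u\ge0$ we have $\varphi(u)-e^{-u}\le1-e^{-u}\le u$. Hence
$$u\psi(u)+e^{-qu}=\varphi(u)-e^{-(q-1)u}\big(\varphi(u)-e^{-u}\big)\ge\varphi(u)-ue^{-(q-1)u}\ge\varphi(u)-\frac1q .$$
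By (7), (8), and $\theta\ge1$, the left side of (5) is at least
$$\frac1{\theta W}\left[\int\Big(u(r)+\kappa\varphi(u(r))-\frac\kappa q\Big)\frac{dr}r-\kappa(1+\ln q)\right].$$
The expression in large parentheses is at least $\Gamma(\kappa)-\kappa/q\ge0$, and $\int dr/r=(q-2)\ln q$. Using (4) and $1/\theta\ge1-2/q$, we obtain the lower bound
$$\Big(1-\frac2q\Big)^2\Big(\Gamma(\kappa)-\frac\kappa q\Big)-\frac{3\kappa}q\ge\Gamma(\kappa)-\frac{8\kappa}q .\qquad\square$$

### 2.3. Outline of the Multi-Item Analysis

Section 3 recalls the programs that define LB. Section 4 sums the functions $h_u$ over items to obtain the policy and part (a) of Theorem 1. Section 5 constructs instances on which every schedule is subject to Lemma 3, and derives parts (b) and (c).

## 3. Math-Programming Relaxation

A *pattern* is a pair $(I,d)$ with $d\ge0$ supported on $I$, $d_i\le\overline S_i$, and $\sum_id_i\le\overline D$. In particular, $d_i\le S_i$. A *plan* $Z$ assigns nonnegative rates $Z_{I,d}$ to finitely many patterns. Consider
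$$\text{(P)}\qquad\min\Big\{\sum C_IZ_{I,d}:\ \sum d_iZ_{I,d}=\lambda_i\ \text{ for all }i\Big\},$$
$$\text{(D)}\qquad\max\Big\{\sum_i\lambda_iV_i:\ \sum_{i\in I}d_iV_i\le C_I\ \text{ for all patterns }(I,d)\Big\}.$$

Adelman (2003, Lemma 4 and Theorems 2 and 3) proves that both optima are attained, that they have a common value LB, and that $\mathrm{LB}\le\mathrm{OPT}$. His version of (P) uses only extreme delivery vectors, which by convexity does not change its value. A basic optimal plan uses at most $n$ patterns.

For a tabulated instance, take as variables the dispatch rate of each listed set and the rate at which that set delivers product to each of its items. This writes (P) as a linear program of polynomial size.

**Property 1.** $\mathrm{DS}\le\min\{n,\ \overline D/\min_iS_i\}\cdot\mathrm{LB}$.

*Proof.* Let $Z^*$ be optimal for (P). Since $c_i\le C_I$ for $i\in I$,
$$\mathrm{DS}=\sum Z^*_{I,d}\sum_{i\in I}c_i\frac{d_i}{S_i}\le\sum C_IZ^*_{I,d}\sum_{i\in I}\frac{d_i}{S_i}.$$
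The last inner sum is at most $n$ and at most $\overline D/\min_iS_i$. □

## 4. The Price-Directed Operating Policy

### 4.1. Derivation

Let $Z$ be any plan, not necessarily feasible for (P). Let $u_i=\lambda_i^{-1}\sum d_iZ_{I,d}$ be the ratio of planned supply to demand for item $i$. Define
$$H(s)=\sum_ic_i\,h_{u_i}(s_i/S_i),\qquad U(Z)=\sum C_IZ_{I,d}+\sum_i\frac{c_i\lambda_i}{S_i}\,\varphi(u_i).$$
The *net value* of pattern $(I,d)$ in inventory state $s$ is
$$H(s)-H(s+d)-C_I .$$
Equivalently, when $u_i>0$, a unit delivered to item $i$ at inventory level $z<S_i$ earns the price
$$V_i(z)=\frac{c_i}{S_i}\cdot\frac{u_i\,e^{u_i(1-z/S_i)}}{e^{u_i}-1}.$$
Filling an empty tank to $S_i$ earns exactly $c_i$. When $u_i=0$, the price is the constant $c_i/S_i$, the direct-shipment price tested by Adelman (2003, §8.1).

The dispatcher's *menu* consists of the patterns used by $Z$ and the $n$ direct shipments of $S_i$ units to item $i$. To execute $(I,d)$ is to deliver $\min\{d_i,(S_i-s_i)^+\}$ to each $i\in I$. This respects the tank and vehicle limits. It changes $H$ from $H(s)$ to $H(s+d)$, because $h_u$ vanishes above 1.

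> **Policy.** While some pattern on the menu has nonnegative net value, execute one of largest net value, breaking ties in a fixed order. Otherwise wait.

Decisions depend only on current inventories. Unlike the myopic rule, this policy may dispatch before any tank is empty.

### 4.2. Performance

**Theorem 2.** *For every plan $Z$ and every initial state, the policy is feasible and spends at most $U(Z)\,T+\sum_ic_i$ over $[0,T]$.*

*Proof.* If $s_i=0$, the direct shipment to $i$ has net value zero. The policy therefore never waits with an empty tank. Net values vary continuously while it waits, so the time of the next dispatch is well defined.

Each dispatch lowers $H$ by at least its cost, which is at least $\min_ic_i>0$. Also, $0\le H\le\sum_ic_i$, and $H$ increases at a bounded rate between dispatches. Hence each bounded interval contains finitely many dispatches.

While the policy waits, every pattern used by $Z$ has negative net value. By (3), each such pattern satisfies
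$$\sum_{i\in I}c_i\frac{d_i}{S_i}\,h_{u_i}(s_i/S_i)\le H(s)-H(s+d)\le C_I .$$
Multiplying by $Z_{I,d}$ and summing gives
$$\sum_i\frac{c_i\lambda_i}{S_i}\,u_i\,h_{u_i}(s_i/S_i)\le\sum C_IZ_{I,d}.$$
Together with (2), this shows that at almost every waiting time,
$$\frac{dH}{dt}\le\sum_i\frac{c_i\lambda_i}{S_i}\big(u_ih_{u_i}(s_i/S_i)+\varphi(u_i)\big)\le U(Z).$$
The cost over $[0,T]$ is at most the total decrease of $H$ at dispatches. That decrease is at most the initial value of $H$ plus $U(Z)T$. □

*Proof of Theorem 1(a).* Let $Z^*$ be optimal for (P), and let $u$ attain the minimum in (1). The plan $uZ^*$ has $u_i=u$ for every $i$, so
$$U(uZ^*)=u\,\mathrm{LB}+\varphi(u)\,\mathrm{DS}\le\Gamma(\kappa)\,\mathrm{LB}.$$
Apply Theorem 2. □

## 5. Worst-Case Instances

### 5.1. Construction

A *label cover instance* consists of a bipartite graph with sides $A$ and $B$, finite alphabets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ for each edge $ab$. We require all vertices on the same side to have the same positive degree. A labeling of the vertices satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$. The *value* is the largest fraction of edges that one labeling satisfies.

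The following published result is needed only for part (c).

**Label Cover Theorem** (Arora et al. 1998, Raz 1998; see Feige 1998 for the regular form). *For every $\delta>0$, it is NP-hard to distinguish label cover instances of value 1 from those of value at most $\delta$, with alphabet sizes bounded in terms of $\delta$.*

Because $\Gamma$ is continuous, we may assume that $\kappa$ is rational. Keep $q,Q,W$ from §2.2, and put
$$K=q^2\,Q!,\qquad M=q^2Q,\qquad\delta=\frac1{qK^2M^2}.$$
Every tank size $p\le Q$ divides $K$.

Given a label cover instance, a *star* is a tuple $e=(b;a_0,\dots,a_{K-1})$, where $b\in B$ and each $a_k$ is a neighbor of $b$. Repetitions are allowed. Let $E$ be the set of stars. In a uniformly random star, $b$ is uniform and the $a_k$ are independent uniform neighbors of $b$. By regularity, each $a_k$ is uniform on $A$. In particular, $|E|\ge|A|$.

**Items.** There is an item $i=(e,p,x)$ for every star $e$, integer $p\in[q,Q]$, and function $x:\Sigma_B\to\mathbb Z_p$. It has $\lambda_i=1$, $\overline S_i=p$, and weight
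$$y_i=\frac{|A|}{W\,|E|\,p^{|\Sigma_B|}} .$$
Thus the items of size $p$ share total weight $|A|/W$ equally. Since $W\ge1$, we have $\kappa y_i\le\kappa/q\le1$. Set $\overline D=\sum_i\overline S_i$, so the vehicle limit never binds.

**Costs.** For $0\le k<K$, $a\in A$, and $\ell\in\Sigma_A$, list at cost 1 the *route*
$$R(k,a,\ell)=\{(e,p,x):\ a_k=a,\ \ x(\pi_{ab}(\ell))\equiv k\pmod p\},$$
where $a_k$ and $b$ refer to the star $e$. Also list each singleton $\{i\}$ at cost $\kappa y_i$, and list $\mathbf I$ at cost $n$.

This is a tabulated instance with $c_i=\kappa y_i$. For fixed $q$ and bounded alphabets, it can be built in polynomial time.

### 5.2. The Value of the Relaxation

**Lemma 4.** *The constructed instance satisfies*
$$\mathrm{DS}=\kappa|A|,\qquad|A|\le\mathrm{LB}\le(1+\kappa/q)|A| .$$
*If the label cover instance has value 1, then $\mathrm{OPT}=\mathrm{LB}=|A|$.*

*Proof.* We have $\sum_iy_i/\overline S_i=(|A|/W)\sum_p1/p=|A|$. This gives $\mathrm{DS}=\kappa|A|$.

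A route contains a fraction $1/(|A|p)$ of the items of size $p$. Its total weight is therefore $\sum_p1/(Wp)=1$. Every listed set thus has weight at most its cost, so $V_i=y_i/\overline S_i$ is feasible for (D). Hence $\mathrm{LB}\ge|A|$.

For the upper bound on LB, fix a label $\ell_0$ and run each route $R(k,a,\ell_0)$ at rate $1/K$. This has cost rate $|A|$. Item $(e,p,x)$ is visited at rate
$$\chi=\frac1K\sum_{k=0}^{K-1}\mathbf 1\{x(\pi_{a_kb}(\ell_0))\equiv k\pmod p\}.$$
Fix $b,p,x$, and choose the $a_k$ at random. The residues $x(\pi_{a_kb}(\ell_0))$ are independent and identically distributed. Since $p$ divides $K$, the expectations of the $K$ indicators sum to $K/p$. Hence $\mathbb E\chi=1/p$ and $\operatorname{Var}\chi\le1/(Kp)$, so
$$\mathbb E(1/p-\chi)^+\le(Kp)^{-1/2}\le1/(qp).$$
Add direct shipments to each item at rate $(1/p-\chi)^+$. Their cost rate is at most $\kappa(|A|/W)\sum_p1/(qp)=\kappa|A|/q$. Full deliveries now supply every item at rate at least 1. Reducing quantities gives a feasible solution of (P).

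Finally, suppose labels $\ell(a)$ and $\beta(b)$ satisfy every edge. Start with full tanks. At each integer time $t$, dispatch $R(t\bmod K,a,\ell(a))$ for every $a\in A$, filling all items on the route. Item $(e,p,x)$ is filled exactly when $t\equiv x(\beta(b))\pmod p$. The schedule is therefore feasible, and its cost rate is $|A|$. □

### 5.3. The Cost of an Arbitrary Schedule

**Theorem 3.** *If the label cover instance has value at most $\delta$, then*
$$\mathrm{OPT}\ge\big(\Gamma(\kappa)-10\kappa/q\big)|A| .$$

*Proof.* Fix a feasible schedule. Regard each dispatch as a dispatch of a cheapest listed set containing it. A dispatch of $\mathbf I$ can be replaced by direct shipments at no greater cost. We may thus assume that every dispatch is a direct shipment or a named route $R(k,a,\ell)$.

A route dispatch *visits* all items on the route, whether or not they receive product. Let $G_i(t)$ be the time from $t$ until the next such visit to $i$.

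Fix $t\ge0$. A dispatch of $R(k,a,\ell)$ in $(t,t+Q]$ is *relevant* to a star $e$ if $a_k=a$. In that case its *index* is $k$ and its *color* is $\pi_{ab}(\ell)$. Let $\nu_e(t,r)$ count the relevant dispatches in $(t,t+r]$. Call $e$

- *light* if $\nu_e(t,Q)\le M$;
- *clean* if no two relevant dispatches have the same color and different indices.

*Step 1. At most a fraction $1/q$ of the stars are light but not clean.*

For each $k$ and $a$, independently choose $\ell_k(a)$ uniformly from the labels $\ell$ for which $R(k,a,\ell)$ is dispatched in $(t,t+Q]$. Choose arbitrarily if there are none. If $e$ is light but not clean, there are $k\ne k'$ for which, with probability at least $M^{-2}$,
$$\pi_{a_kb}(\ell_k(a_k))=\pi_{a_{k'}b}(\ell_{k'}(a_{k'})). \tag{9}$$

Now fix $k\ne k'$ and all the chosen labels. Label $A$ by $\ell_k$. Give each $b$ the label $\pi_{a'b}(\ell_{k'}(a'))$, where $a'$ is a random neighbor of $b$. The expected fraction of satisfied edges equals the fraction of stars satisfying (9), so that fraction is at most $\delta$.

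Summing over pairs $k,k'$, the fraction of light stars that are not clean is at most $K^2M^2\delta=1/q$.

*Step 2. Every other star carries a large charge.*

Define
$$Y_e(t)=\frac{\nu_e(t,Q)}{qQ}+\frac1W\int_{q^2}^Q\frac{\nu_e(t,r)}{r^2}\,dr+\frac\kappa W\sum_{p=q}^Q\mathbb E_x\,\sigma_p\big(G_{(e,p,x)}(t)\big),$$
where $x$ is uniformly random. If $e$ is not light, the first term exceeds $q\ge\Gamma(\kappa)$.

Suppose $e$ is clean. Each color $\beta$ that occurs has a unique index $k(\beta)$. A relevant dispatch of that color visits $(e,p,x)$ exactly when $x(\beta)\equiv k(\beta)\pmod p$. For distinct colors, these events are independent and have probability $1/p$. Dispatches that are not relevant never visit this item.

Let $r_1\le r_2\le\cdots$ be the delays after $t$ at which the distinct colors first occur. The variables $G_{(e,p,x)}(t)$ satisfy the hypothesis of Lemma 3, with $N(r)\le\nu_e(t,r)$. Thus $Y_e(t)\ge\Gamma(\kappa)-8\kappa/q$.

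All charges are nonnegative, so Step 1 gives
$$\mathbb E_eY_e(t)\ge\Gamma(\kappa)-9\kappa/q\qquad\text{for every }t\ge0. \tag{10}$$

*Step 3. The schedule pays for the charges.*

Let $\rho$ be the number of route dispatches in $[0,T+Q]$, which is also their cost. Each is relevant to a fraction $1/|A|$ of the stars. It lies in $(t,t+r]$ for a set of times $t$ of measure at most $r$. Hence, for $r\le Q$,
$$|A|\int_0^T\mathbb E_e\,\nu_e(t,r)\,dt\le r\rho .$$
Since $\ln(Q/q^2)\le W$, the first two terms of $Y_e$ contribute at most $(1+1/q)\rho$ to $|A|\int_0^T\mathbb E_eY_e(t)\,dt$. The third term contributes
$$\sum_i\kappa y_i\int_0^T\sigma_{\overline S_i}(G_i(t))\,dt .$$
By Lemma 2 and $c_i=\kappa y_i\le1$, this is at most the cost of direct shipments in $[0,T]$ plus $qn$.

Integrating (10), we conclude that
$$\big(\Gamma(\kappa)-9\kappa/q\big)|A|\,T\le(1+1/q)\cdot\big(\text{cost over }[0,T+Q]\big)+qn .$$
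Divide by $T$, let $T\to\infty$, and use $\Gamma(\kappa)\le\kappa$. □

### 5.4. Tightness and Hardness

*Proof of Theorem 1(b).* Choose an integer $m\ge1/\delta$. Take $A=\Sigma_B=\{1,\dots,m\}$, a single vertex $b$ adjacent to all of $A$, and a one-letter alphabet $\Sigma_A$. Let $\pi_{ab}$ send that letter to $a$. This label cover instance has value $1/m\le\delta$.

By Lemma 4 and Theorem 3, the resulting replenishment instance has $\mathrm{DS}\le\kappa\,\mathrm{LB}$ and, for large $q$,
$$\frac{\mathrm{OPT}}{\mathrm{LB}}\ge\frac{\Gamma(\kappa)-10\kappa/q}{1+\kappa/q}.$$
Let $q\to\infty$. Part (a) gives the reverse inequality for the supremum. □

*Proof of Theorem 1(c).* Fix $q\ge\max\{3,\kappa,10\kappa/\varepsilon\}$. Apply the construction to the instances of the Label Cover Theorem for the corresponding $\delta$, and set $z=|A|$. Lemma 4 gives $\mathrm{DS}\le\kappa\,\mathrm{LB}$ in all cases, and $\mathrm{OPT}=\mathrm{LB}=z$ when the value is 1. Theorem 3 gives $\mathrm{OPT}\ge(\Gamma(\kappa)-\varepsilon)z$ when the value is at most $\delta$. □

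These instances have no binding vehicle limit. Allowing such limits therefore does not increase the worst-case gap as a function of $\kappa$.

Finally, the guarantee can be stated in terms of vehicle size alone.

**Corollary 1.** *If $\overline D\le m\min_i\overline S_i$ for some $m\ge1$, then*
$$\mathrm{OPT}\le\Gamma(m)\,\mathrm{LB}.$$
*There is a constant $c$ such that, for all sufficiently large integers $m$, no polynomial-time algorithm approximates OPT within $\ln m-c\ln\ln m$ on tabulated instances of this class, unless P = NP.*

*Proof.* Property 1 gives $\mathrm{DS}\le m\,\mathrm{LB}$, so Theorem 1(a) applies.

Trevisan (2001) proves the stated hardness for set cover with sets of size at most $m$. Make each element an item with $\lambda_i=\overline S_i=1$, and put $\overline D=m$. List the given sets at cost 1 and $\mathbf I$ at cost $n$. Every interval $(t,t+1]$ must contain a delivery to every item, and repeating a minimum cover at integer times is feasible. Hence OPT equals the size of a minimum cover. □

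In terms of $m$, the upper and lower factors differ by $O(\ln\ln m)$. In terms of $\kappa$, Theorem 1 shows that they agree.
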